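# Universality of the Cubic Power of Third Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Hu, Zhang and Chen defined the cubic power of a third order tensor and its Gelfand limit, and suggested that this limit may be the spectral radius of a new spectral theory. We show that the cubic power is universal. A homogeneous cubic map with real algebraic coefficients is linearly conjugate to the cubic power on an invariant subspace of symmetric tensors, of some dimension, if and only if it is a gradient for some inner product. Hence every real polynomial self-map is affinely conjugate to an iterate of the cubic power on an affine subspace. The escape rate of every homogeneous map of degree $3^s$ with real algebraic coefficients is a Gelfand limit. In a fixed large dimension, it is undecidable whether a rational symmetric tensor has Gelfand limit at most one, and the Gelfand limit is not the radius of any semialgebraically defined spectrum. The corresponding results hold in every order $k\ge3$ for the power that contracts $k$ copies of a symmetric tensor pairwise.

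## 1 Introduction

The growth of the powers of a square matrix is governed by its eigenvalues, through the Gelfand formula. Qi, Hu, Zhang and Chen [15] sought a counterpart for tensors. They defined the cubic power of $\mathcal A=(a_{ijk})$ by
$$(\mathcal A^3)_{ijk}=\sum_{s,p,q}a_{ipq}a_{sjq}a_{spk},\tag{1}$$
and wrote $\mathcal A^{3^m}$ for the result of $m$ iterations. They proved that the *Gelfand limit*
$$\rho(\mathcal A)=\lim_{m\to\infty}\|\mathcal A^{3^m}\|^{1/3^m}$$
exists, and that the powers tend to zero exactly when $\rho(\mathcal A)<1$. They proposed $\rho$ as a possible starting point for a spectral theory of odd order tensors.

This leaves two basic questions. What can the powers of a tensor do? Is $\rho$ the radius of a spectrum? We show that the single operation (1) contains all real polynomial dynamics, exactly and through affine changes of variables. We deduce that, in large dimensions, no eigenvalue problem given by polynomial equations has $\rho$ as its spectral radius.

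The map (1) also occurs elsewhere. Up to a factor, it is the gradient of the tetrahedral invariant, which is an interaction of the $O(N)^3$ tensor model [5] and is used in tensor amplification [16]. A nontrivial solution of the equations of motion of that model was found in [1]. Since (1) replaces each vertex of a tensor network by a triangle, it is also the exact renormalization map for networks on Sierpiński graphs. Uncomputable renormalization flows were constructed in [17] for specially designed quantum Hamiltonians. A different Gelfand type limit, which bounds the spectral norm, appears in [6]. We know of no earlier universality theorem for (1).

Many tensor problems, including computing the spectral norm, are NP-hard [8]. Threshold problems for these norms and for the usual tensor eigenvalues are nevertheless decidable by quantifier elimination. The closest analogue of our undecidability theorem is that of Blondel and Tsitsiklis [2] on the joint spectral radius of two matrices. Moosbrugger [14] recently proved that positivity along an orbit of a polynomial map is undecidable. His simulation has unbounded orbits, while our argument needs bounded ones to keep $\rho$ exactly equal to one.

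In Section 2, we define a power for symmetric tensors of any order $k$. It is the matrix square for $k=2$ and the cubic power for $k=3$. In Section 3, we show that for $k\ge3$ it can count any chosen family of simplices in a weighted hypergraph.

In Section 4, we prove the main theorem. Among homogeneous maps of degree $k$ with real algebraic coefficients, the restrictions of the power to invariant subspaces are exactly the gradient maps. The assumption on the coefficients cannot be removed.

In Section 5, we pass to arbitrary polynomial maps and realize escape rates as Gelfand limits. This also answers two questions of [15] on nilpotent tensors. In Section 6, we prove that $\rho(\mathcal A)\le1$ is undecidable in a fixed dimension. Section 7 lists what remains open. The tensors we construct have entries of both signs and very large dimensions, which we do not try to optimize.

Calligraphic letters denote tensors and bold letters denote vectors. We write $[n]=\{1,\dots,n\}$, and $\mathbb S^k_d$ for the space of real symmetric tensors of order $k$ and dimension $d$. The norm is the Frobenius norm unless stated otherwise, and $\circ$ between vectors is the outer product. For $\mathcal C\in\mathbb S^{k+1}_n$, the vector $\mathcal C\mathbf x^k$ has entries $\sum c_{ii_1\cdots i_k}x_{i_1}\cdots x_{i_k}$. The $m$th iterate of a map $f$ is $f^m$.

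## 2 The Power of a Symmetric Tensor

**Definition 2.1.** Let $k\ge2$. The *power* of $\mathcal A\in\mathbb S^k_d$ is the tensor $F(\mathcal A)\in\mathbb S^k_d$ with entries
$$F(\mathcal A)_{i_1\cdots i_k}=\sum\ \prod_{s=1}^k a_{j_{s1}\cdots j_{sk}},\tag{2}$$
where the sum is over all symmetric arrays $(j_{st})\in[d]^{k\times k}$ with $j_{ss}=i_s$ for $s\in[k]$. As in [15], $\mathcal A$ is *idempotent* if $F(\mathcal A)=\mathcal A$, and *nilpotent* if $F^m(\mathcal A)$ is zero for some $m$.

Thus any two of the $k$ factors are contracted once, and each factor keeps one free index. For $k=2$ we get $F(A)=A^2$, and for $k=3$ we get (1). For odd $k$, one may contract factors $s$ and $t$ in the mode $(s+t)/2$ modulo $k$. This extends $F$ to general tensors in the manner of [15, Section 6.1].

Contracting one factor at a time and using the Cauchy inequality gives $\|F(\mathcal A)\|\le\|\mathcal A\|^k$. Therefore, as in [15], the Gelfand limit
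$$\rho(\mathcal A)=\lim_{m\to\infty}\|F^m(\mathcal A)\|^{1/k^m}$$
exists and does not depend on the norm.

**Definition 2.2.** A map $f:\mathbb R^n\to\mathbb R^n$ *embeds in the power* if there are $d$ and an injective linear map $L:\mathbb R^n\to\mathbb S^k_d$ such that
$$F(L\mathbf x)=Lf(\mathbf x)\qquad\text{for all }\mathbf x.$$
We call $f$ a *gradient map* if $Pf$ is the gradient of a function for some symmetric positive definite matrix $P$.

**Proposition 2.3.** *If $f$ embeds in the power by $L$, then $f$ is a gradient map, with $P=L^\top L$.*

**Proof.** The form $W(\mathcal A)=\langle F(\mathcal A),\mathcal A\rangle$ contracts $k+1$ copies of $\mathcal A$ along the edges of a complete graph. All copies play the same role, so $\nabla W=(k+1)F$. Hence $L^\top Lf(\mathbf x)=L^\top F(L\mathbf x)$ is the gradient of $W(L\mathbf x)/(k+1)$. $\Box$

From now on, $k\ge3$.

## 3 The Power of a Weighted Hypergraph

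Let $X$ be a finite set with at least $k+1$ elements. A *weight* on $X$ is a real function on its $k$-subsets. We write $S+u$ and $S-v$ for adding and removing an element, and call the sets $S-v$ the *facets* of $S$. For a family $\Gamma$ of $(k+1)$-subsets of $X$, define a map on weights by
$$\Delta_\Gamma(w)(S)=\sum_{u\notin S,\ S+u\in\Gamma}\ \prod_{v\in S}w(S-v+u).\tag{3}$$
When $\Gamma$ consists of all $(k+1)$-subsets, we write $\Delta_X$.

We first realize $\Delta_X$ by tensors. The unwanted terms in (2) are removed by using isotropic complex vectors. The same mechanism underlies the nilpotent tensor in [15, Example 6.4].

**Proposition 3.1.** *The map $\Delta_X$ embeds in the power, with $d=2\binom{|X|}{k-1}$, by a linear map with rational coefficients.*

**Proof.** An orientation of a set with at least two elements is an ordering up to even permutations. The boundary rule for simplices orients the facets of an oriented set. Reversing the orientation of the set reverses that of each facet. Two facets of the same oriented set induce opposite orientations on their intersection.

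Assign two coordinates of $\mathbb C^d$ to each $(k-1)$-subset $R$. To its two orientations $\vec R$ and $-\vec R$, assign the vectors
$$\mathbf z_{\vec R}=\tfrac12(1+\mathrm i,\,1-\mathrm i),\qquad \mathbf z_{-\vec R}=\tfrac12(1-\mathrm i,\,1+\mathrm i),$$
supported on these coordinates. All these vectors together form a basis of $\mathbb C^d$. Their bilinear products are
$$\mathbf z_{\vec R}^\top\mathbf z_{\vec R'}=\begin{cases}1,&\vec R'=-\vec R,\\0,&\text{otherwise.}\end{cases}$$
For an oriented $k$-set $\vec S$, let $\mathcal Z_{\vec S}$ be the sum of $\mathbf z_{\vec R_1}\circ\cdots\circ\mathbf z_{\vec R_k}$ over the $k!$ enumerations of its oriented facets. Put
$$Lw=\sum_{\vec S}w(S)\mathcal Z_{\vec S},$$
where each $k$-set occurs with both orientations. Since $\mathcal Z_{-\vec S}$ is the complex conjugate of $\mathcal Z_{\vec S}$, the map $L$ has rational coefficients and takes values in $\mathbb S^k_d$. Different $\mathcal Z_{\vec S}$ involve different basis tensors, so $L$ is injective.

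Expand $F(Lw)$ multilinearly. A term is given by oriented sets $\vec S_1,\dots,\vec S_k$ and an enumeration $\vec R_{s1},\dots,\vec R_{sk}$ of the oriented facets of each $\vec S_s$. It vanishes unless
$$\vec R_{st}=-\vec R_{ts}\qquad\text{for all }s\ne t.\tag{4}$$
If (4) holds, the term equals
$$w(S_1)\cdots w(S_k)\ \mathbf z_{\vec R_{11}}\circ\cdots\circ\mathbf z_{\vec R_{kk}}.$$

Assume (4). Suppose that $S_s=S_t$ for some $s\ne t$, and take a third index $r$. The distinct facets $R_{rs}$ and $R_{rt}$ of $S_r$ both lie in $S_s$, so $S_r=S_s$. By (4), the three orientations $\vec S_r,\vec S_s,\vec S_t$ of this set are pairwise opposite. This is impossible. Hence $S_1,\dots,S_k$ are distinct.

The set $B=S_1\cup S_2$ has $k+1$ elements, and $S_r=R_{r1}\cup R_{r2}\subset B$ for $r\ge3$. Thus $S_s=B-v_s$ for distinct $v_1,\dots,v_k$. Put $S=\{v_1,\dots,v_k\}$ and write $B=S+u$. Then $R_{st}=B-v_s-v_t$ for $s\ne t$, and so $R_{ss}=S-v_s$.

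Condition (4) now says exactly that all the $\vec S_s$ are induced by one orientation of $B$. The $\vec R_{ss}$ are then the oriented facets of $\vec S$, where $\vec S$ is opposite to the orientation that $B$ induces on $S$.

Conversely, an oriented set $\vec S$, an enumeration $v_1,\dots,v_k$ of $S$ and an element $u\notin S$ determine exactly one term satisfying (4). Summing these terms gives
$$F(Lw)=\sum_{\vec S}\Delta_X(w)(S)\,\mathcal Z_{\vec S}=L\Delta_X(w).\qquad\Box$$

The next step deletes any chosen simplices from the sum, while giving all the others the same multiplicity. We attach to each $(k+1)$-set the parity gadget of Cai, Fürer and Immerman [4]. The idea of removing cliques by passing to a cover whose points carry local data comes from Hodkinson and Otto [9]. Here we also need an exact count of the lifts.

**Proposition 3.2.** *Let $X$ and $\Gamma$ be given. There is a positive integer $\kappa_0$ such that, for every positive integer $M$, there are a finite set $Y$ and an injective linear map $L$ with integer coefficients satisfying*
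$$\Delta_Y(Lw)=\kappa_0M\,L\Delta_\Gamma(w).$$

**Proof.** For each $(k+1)$-subset $B$ of $X$, choose bits $\chi(B,v)\in\mathbb Z/2$, $v\in B$, whose sum is $0$ if $B\in\Gamma$ and $1$ otherwise.

A point of $Y$ is a triple $(v,\beta,\mu)$. Here $v\in X$ and $\mu\in[M]$. The function $\beta$ assigns a bit $\beta(B,v')$ to each $(k+1)$-set $B\ni v$ and each $v'\in B-v$, subject to
$$\sum_{v'\in B-v}\beta(B,v')=\chi(B,v).\tag{5}$$
We say that this point lies *over* $v$. Two points $(v,\beta,\mu)$ and $(v',\beta',\mu')$ are *compatible* if $v\ne v'$ and
$$\beta(B,v')=\beta'(B,v)\qquad\text{for all }B\supset\{v,v'\}.$$
A *lift* of $S\subset X$ is a set of pairwise compatible points, one over each element of $S$. Put $(Lw)(\tilde S)=w(S)$ if $\tilde S$ is a lift of the $k$-set $S$, and $(Lw)(\tilde S)=0$ if $\tilde S$ is not a lift.

Fix a lift $\{(v,\beta_v,\mu_v):v\in S\}$ of a set $S$ with $|S|\le k$, and let $u\notin S$. We count the points $(u,\beta,\mu)$ that extend this lift. The conditions for different sets $B\ni u$ involve different bits. If $j=|B\cap S|$, compatibility prescribes $j$ of the $k$ bits $\beta(B,\cdot)$. There are two cases.

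* If $j<k$, equation (5) has $2^{k-1-j}$ solutions.
* If $j=k$, then $B=S+u$ and all the bits are prescribed. Add the equations (5) for $B$ at the $k$ given points. The bits belonging to pairs inside $S$ cancel, which leaves
$$\sum_{v\in S}\beta_v(B,u)=\sum_{v\in S}\chi(B,v).$$
So (5) holds at $u$ if and only if $B\in\Gamma$.

By the first case, every $k$-set has a lift. Hence $L$ is injective. If $|S|=k$, the number of sets $B\ni u$ with $|B\cap S|=j$ is $\binom kj\binom{|X|-k-1}{k-j}$. Consequently the number of extensions is $\kappa_0M$ when $S+u\in\Gamma$, and zero otherwise, where $\kappa_0$ is a power of two depending only on $|X|$ and $k$.

Now evaluate $\Delta_Y(Lw)$ at a $k$-set $\tilde S$. Suppose that $\tilde S$ contains an incompatible pair. Since $k\ge3$, every product in (3) has a factor whose argument contains this pair. So the value is zero.

If instead $\tilde S$ lifts $S$, only points that extend this lift contribute. Each such point over $u$ contributes $\prod_{v\in S}w(S-v+u)$. The value is therefore $\kappa_0M\,\Delta_\Gamma(w)(S)$. $\Box$

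In (3), two different simplices share at most one facet, so the monomials that occur are still very special. We remove this restriction by giving many $k$-sets the same variable. Similar labellings are used to extend partial automorphisms [10].

**Proposition 3.3.** *Let $\Lambda$ be a nonempty finite set, and let $H\subset\Lambda^{k+1}$ be invariant under permutations of the coordinates. Define $f_H:\mathbb R^\Lambda\to\mathbb R^\Lambda$ by*
$$f_H(\mathbf y)_a=\sum_{(a,a_1,\dots,a_k)\in H}y_{a_1}\cdots y_{a_k}.$$
*Then there are $X$, $\Gamma$ and an injective linear map $L$ with integer coefficients such that $\Delta_\Gamma(L\mathbf y)=|\Lambda|\,Lf_H(\mathbf y)$.*

**Proof.** Identify $\Lambda$ with a cyclic group. Let $X$ consist of all pairs $v=(c_v,\lambda_v)$, where $c_v\in\{0,\dots,k\}$ is a *colour* and $\lambda_v:\{0,\dots,k\}\to\Lambda$ is a function. A $k$-set $S$ with distinct colours misses one colour $c$. Give it the label
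$$\ell(S)=\sum_{v\in S}\lambda_v(c).$$
Put $(L\mathbf y)(S)=y_{\ell(S)}$ for these sets, and $(L\mathbf y)(S)=0$ for the others. Every label occurs, so $L$ is injective. Let $\Gamma$ consist of the $(k+1)$-sets with distinct colours whose facet labels form a tuple in $H$.

If $S$ has a repeated colour, then $\Delta_\Gamma(L\mathbf y)(S)=0$. Otherwise only elements $u=(c,\lambda)$ of the missing colour contribute. For $v\in S$,
$$\ell(S-v+u)=\lambda(c_v)+\sum_{v'\in S-v}\lambda_{v'}(c_v).$$
As $\lambda$ varies, these $k$ labels take each value in $\Lambda^k$ exactly $|\Lambda|$ times, because $\lambda(c)$ is free. Hence $\Delta_\Gamma(L\mathbf y)(S)=|\Lambda|\,f_H(\mathbf y)_{\ell(S)}$. $\Box$

## 4 Universality

We can now realize the map $\mathbf x\mapsto\mathcal C\mathbf x^k$, which defines the Z-eigenvectors of $\mathcal C$, inside the power of tensors of one order lower.

**Theorem 4.1.** *Let $k\ge3$, and let $\mathcal C\in\mathbb S^{k+1}_n$ have rational entries. One can compute $d$ and an injective linear map $L:\mathbb R^n\to\mathbb S^k_d$ with rational coefficients such that*
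$$F(L\mathbf x)=L(\mathcal C\mathbf x^k)\qquad\text{for all }\mathbf x\in\mathbb R^n.$$

**Proof.** Choose a positive integer $q$ such that $q\mathcal C=(c_{i_0\cdots i_k})$ has integer entries, and a positive integer $N\ge\max|c_{i_0\cdots i_k}|$. Put
$$\Lambda=[n]\times\{1,-1\}\times\mathbb Z/N.$$
Let $H$ consist of the tuples $\big((i_s,\sigma_s,r_s)\big)_{s=0}^k$ for which $c=c_{i_0\cdots i_k}$ is nonzero and
$$\sigma_0\cdots\sigma_k=\operatorname{sign}c,\qquad r_0+\cdots+r_k\in\{1,\dots,|c|\}\pmod N.$$
This set is invariant under permutations.

Substitute $y_{(i,\sigma,r)}=\sigma x_i$ in $f_H$. Fix $(i_0,\sigma_0,r_0)$ and $i_1,\dots,i_k$ with $c\neq0$. There are $2^{k-1}$ admissible choices of the remaining signs, and $N^{k-1}|c|$ admissible choices of the remaining residues. Each choice contributes $\sigma_0(\operatorname{sign}c)\,x_{i_1}\cdots x_{i_k}$. Therefore
$$f_H(\mathbf y)_{(i,\sigma,r)}=q(2N)^{k-1}\,\sigma\,(\mathcal C\mathbf x^k)_i.$$

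Compose this substitution with the maps of Propositions 3.3 and 3.2. We get an injective linear map $L_1$ with integer coefficients such that
$$\Delta_Y(L_1\mathbf x)=\kappa M\,L_1(\mathcal C\mathbf x^k),\qquad \kappa=q(2N)^{k-1}|\Lambda|\kappa_0.$$
The integer $\kappa$ does not depend on $M$, so we may take $M=\kappa^{k-2}$. Since $\Delta_Y$ is homogeneous of degree $k$, the map $L_2=L_1/\kappa$ satisfies $\Delta_Y(L_2\mathbf x)=L_2(\mathcal C\mathbf x^k)$. Finally, apply Proposition 3.1. Every step is effective. $\Box$

The converse of Proposition 2.3 holds for algebraic coefficients.

**Theorem 4.2.** *Let $k\ge3$, and let $f:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree $k$ with real algebraic coefficients. Then $f$ embeds in the power if and only if it is a gradient map.*

**Proof.** Necessity is Proposition 2.3. Suppose that $f$ is a gradient map, and let $J_f$ be its Jacobian matrix. The condition that $PJ_f(\mathbf x)$ be symmetric for all $\mathbf x$ is a linear system for the symmetric matrix $P$, with algebraic coefficients. Its real algebraic solutions are dense among its real solutions. So we may take $P=U^\top U$ with $U$ invertible and real algebraic.

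The map $\mathbf x\mapsto Uf(U^{-1}\mathbf x)$ has a symmetric Jacobian matrix. We may therefore assume that $f(\mathbf x)=\mathcal C\mathbf x^k$, where $\mathcal C$ is symmetric with entries in a number field $K\subset\mathbb R$.

Let $\mathbf u=(u_1,\dots,u_r)$ be a basis of $K$ over $\mathbb Q$, and let $\mathbf v$ be the dual basis for the trace form. For embeddings $\sigma,\tau:K\to\mathbb C$, duality gives $\sigma(\mathbf v)^\top\tau(\mathbf u)=\delta_{\sigma\tau}$. Write $\mathcal C=\sum_ju_j\mathcal C_j$ with rational symmetric tensors $\mathcal C_j$. Define
$$p_j(\mathbf y)=\sum_\sigma\sigma(u_j)\Big[(k+1)\big(\sigma(\mathbf v)^\top\mathbf y\big)^k\big(\sigma(\mathbf u)^\top\mathbf y\big)-k\,\sigma(\mathbf u^\top\mathbf u)\big(\sigma(\mathbf v)^\top\mathbf y\big)^{k+1}\Big].$$
The coefficients of $p_j$ are traces, hence rational. Only the identity embedding contributes to the gradient at $\mathbf y=\mathbf u$. The multiples of $\mathbf v$ cancel there, and
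$$\nabla p_j(\mathbf u)=(k+1)u_j\mathbf u.$$
Thus the symmetric tensor $\mathcal P_j$ of the form $p_j$ satisfies $\mathcal P_j\mathbf u^k=u_j\mathbf u$.

The sum of Kronecker products $\mathcal C'=\sum_j\mathcal C_j\otimes\mathcal P_j\in\mathbb S^{k+1}_{nr}$ is rational, and
$$\mathcal C'(\mathbf x\otimes\mathbf u)^k=\sum_j(\mathcal C_j\mathbf x^k)\otimes(u_j\mathbf u)=(\mathcal C\mathbf x^k)\otimes\mathbf u.$$
Now apply Theorem 4.1 to $\mathcal C'$. $\Box$

### 4.1 Algebraic Coefficients Are Needed

**Example 4.3.** Let $k=3$ and $\tau>0$. The gradient map
$$f(x,y)=(x^3+\tau xy^2,\ y^3+\tau x^2y)$$
embeds in the cubic power if and only if $\tau$ is algebraic.

One direction is Theorem 4.2. For the other, suppose that $f$ embeds by $L$. We may assume $\tau\ne3$. By Proposition 2.3, $L^\top L$ commutes with the symmetric matrices $J_f(1,0)=\operatorname{diag}(3,\tau)$ and $J_f(1,1)$. The latter is not diagonal, so $L^\top L$ is a scalar matrix. The fixed points $(1,1)/\sqrt{1+\tau}$ and $(1,0)$ therefore give idempotent tensors whose squared norms have ratio $2/(1+\tau)$.

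An idempotent $\mathcal A$ is a critical point of $W(\mathcal A)/4-\|\mathcal A\|^2/2$, with critical value $-\|\mathcal A\|^2/4$. By the theorems of Sard and Tarski–Seidenberg, a polynomial over $\mathbb Q$ has finitely many critical values, all algebraic. Hence $\tau$ is algebraic.

## 5 Gelfand Limit and Escape Rate

For iterates of the power, the gradient condition disappears. We use a cyclic form of the familiar passage from a map $G$ to the function $\langle\mathbf y,G(\mathbf x)\rangle$; see, for instance, [12].

**Theorem 5.1.** *Let $k\ge3$ and $s\ge2$. Let $G:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree $D=k^s$ with real algebraic coefficients. Then there are $d$ and an injective linear map $L:\mathbb R^n\to\mathbb S^k_d$ such that, for all $\mathbf x$,*
$$F^s(L\mathbf x)=LG(\mathbf x),\qquad \rho(L\mathbf x)=\lim_{m\to\infty}\|G^m(\mathbf x)\|^{1/D^m}.\tag{6}$$
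*If $G$ has rational coefficients, one can compute such an $L$ with rational coefficients.*

**Proof.** Put $V_j=(\mathbb R^n)^{\otimes k^j}$ for $0\le j<s$, and read indices modulo $s$. Choose a linear map $T$, with coefficients in the field generated by those of $G$, such that $T(\mathbf x^{\otimes D})=G(\mathbf x)$. Define $G_j:V_j\to V_{j+1}$ by
$$G_j(\mathbf v)=\mathbf v^{\otimes k}\quad(j<s-1),\qquad G_{s-1}(\mathbf v)=T(\mathbf v^{\otimes k}).$$
These maps are homogeneous of degree $k$, and their composition is $G$.

On $V_0\oplus\cdots\oplus V_{s-1}$, let $f$ be the gradient of $\sum_j\langle\mathbf v_{j+1},G_j(\mathbf v_j)\rangle$. Its $j$th component is
$$G_{j-1}(\mathbf v_{j-1})+J_{G_j}(\mathbf v_j)^\top\mathbf v_{j+1}.$$
Suppose that at most one component of $\mathbf v$ is nonzero. Then the second term vanishes for every $j$, because $s\ge2$ and $J_{G_j}(\mathbf 0)=0$. So $f$ maps $V_j$ to $V_{j+1}$ by $G_j$, and $f^s=G$ on $V_0$.

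Embed $f$ by Theorem 4.1 or 4.2, and restrict the embedding to $V_0$. This gives the first identity. The second follows because $\|L\mathbf x\|$ is a norm on $\mathbb R^n$. $\Box$

We call the limit in (6) the *escape rate* of $G$ at $\mathbf x$. Its logarithm is the Green function of complex dynamics. A map of degree $k$ has the same escape rate as its second iterate, so its escape rate is also a Gelfand limit.

The next corollary allows arbitrary real coefficients.

**Corollary 5.2.** *Given $k\ge3$, $n$ and $e$, there are $d$ and $s$ with the following property. For every real polynomial map $g:\mathbb R^n\to\mathbb R^n$ of degree at most $e$, there is an injective affine map $\Phi:\mathbb R^n\to\mathbb S^k_d$ such that $F^s(\Phi(\mathbf x))=\Phi(g(\mathbf x))$ for all $\mathbf x$.*

**Proof.** Let $g_{\mathbf c}$ be the map with coefficient vector $\mathbf c$. The map $\tilde g(\mathbf c,\mathbf x)=(\mathbf c,g_{\mathbf c}(\mathbf x))$ has integer coefficients. Choose $D=k^s\ge e+1$ with $s\ge2$, and apply Theorem 5.1 to
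$$G(y_0,\mathbf y)=y_0^D\big(1,\tilde g(\mathbf y/y_0)\big).\tag{7}$$
Then put $\Phi(\mathbf x)=L(1,\mathbf c,\mathbf x)$. $\Box$

### 5.1 An Application: Nilpotent Tensors

It was asked in [15] whether the dimensions bound the number of steps after which a nilpotent tensor vanishes, and whether $\rho(\mathcal A)=0$ implies nilpotency. The *polynomial Skolem problem* asks, for a polynomial map $g$ and a point $\mathbf x$ over $\mathbb Q$, whether the first coordinate of $g^m(\mathbf x)$ is zero for some $m\geq0$. Its decidability is open; see [14].

**Proposition 5.3.** *Let $k\ge3$.*

1. *For all large $d$, the space $\mathbb S^k_d$ contains nilpotent tensors that need arbitrarily many steps to vanish. It also contains a tensor with $\rho=0$ that is not nilpotent.*
2. *A tensor with rational entries has $\rho=0$ if and only if it is nilpotent.*
3. *Nilpotency of integer symmetric tensors of order $k$, with $d$ part of the input, is computably equivalent to the polynomial Skolem problem.*

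**Proof.** An integer tensor that is not nilpotent has all its powers of norm at least one, so $\rho\ge1$. Scaling gives part 2.

Let $g$ be a polynomial map over $\mathbb Q$, and take $D=k^s>\deg g$ with $s\ge2$. Apply Theorem 5.1 to
$$G(x_0,\mathbf x)=x_1x_0^{D-1}\big(1,g(\mathbf x/x_0)\big).$$
Put $\mathcal A=L(1,\mathbf x)$, and let $u_m$ be the first coordinate of $g^m(\mathbf x)$. Then
$$F^{sm}(\mathcal A)=c_m\,L(1,g^m(\mathbf x)),\qquad c_0=1,\quad c_{m+1}=c_m^Du_m.$$
So $\mathcal A$ is nilpotent exactly when some $u_m$ is zero. Clearing denominators gives one reduction in part 3. For the other, adjoin to $F$ a coordinate that records the squared norm.

For part 1, first take $g(x)=x-1$ and a positive integer $x$. Then $F^{sm}(\mathcal A)$ vanishes exactly when $m>x$.

Next take $g(x)=4x(1-x)$ and $x=\sin^2\pi\tau$, where $\tau=\sum_j2^{-n_j}$, $n_1=1$ and $n_{j+1}=D^{2n_j}$. Then $u_m=\sin^2(2^m\pi\tau)\in(0,1]$, so $\mathcal A$ is not nilpotent. But $u_{n_j}\le(\pi2^{n_j+1-n_{j+1}})^2$, and therefore
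$$\log\rho(\mathcal A)=\sum_{m\ge0}D^{-m-1}\log u_m=-\infty.$$
Padding with zeros extends both examples to larger dimensions. $\Box$

## 6 Undecidability

We need a polynomial map that runs a machine along a bounded orbit. We use two memories that update each other in turn. This device is due to Branicky [3] for differential equations; see also [7]. As in [11] and [14], the errors of successive steps are made summable.

**Lemma 6.1.** *Let $E\subset\mathbb N$ be recursively enumerable. There are a polynomial map $g:\mathbb R^n\to\mathbb R^n$, a polynomial $h$ and vectors $\mathbf a,\mathbf b$, all over $\mathbb Q$, with the following properties. For each $\nu\in\mathbb N$, the orbit of $\mathbf a+2^{-\nu}\mathbf b$ is bounded, and $h\ge0$ on it. If $\nu\notin E$, then $h\le1/4$ on the whole orbit. If $\nu\in E$, then $h\ge2$ at some point of the orbit.*

**Proof.** *The machine.* By [13], there is a register machine with labels $1,\dots,Q$, where $Q\ge2$, and with $r$ registers, that reaches the label $Q$ from the configuration $(1,\nu,0,\dots,0)$ exactly when $\nu\in E$. At the label $Q$ it stays fixed. The *branch* of a configuration $(q,n_1,\dots,n_r)$ is $b=(q,Z)$, where $Z=\{j:n_j=0\}$. It determines the next label and the change, in $\{-1,0,1\}$, of each register. Let $N$ be the number of branches.

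Encode a configuration by $(q,2^{-n_1},\dots,2^{-n_r})$, and let $\mathbf c_t$ be the code after $t$ steps. A step on the branch $b$ is an affine map
$$\phi_b(x_0,\dots,x_r)=(q',\gamma_1x_1,\dots,\gamma_rx_r),\qquad\gamma_j\in\{\tfrac12,1,2\}.$$
Let $U_b$ be the box given by $|x_0-q|\le\frac14$, by $x_j\in[\frac34,\frac54]$ for $j\in Z$, and by $x_j\in[0,\frac23]$ for $j\in[r]\setminus Z$. These boxes are disjoint. The cube $\Omega=[0,Q+1]^{r+1}$ contains every $U_b$ and every $\phi_{b'}(U_b)$.

For positive vectors put $\operatorname{dist}(\mathbf x,\mathbf y)=\max_j|\log(x_j/y_j)|$. No $\phi_b$ increases this distance. Fix $\eta>0$ so small that every point within distance $\eta$ of a code with branch $b$ lies in $U_b$.

*The map.* Identify $\mathbb C$ with $\mathbb R^2$. For $\sigma\in\{0,1\}$ and each branch $b$, choose a polynomial $p_{\sigma b}(\zeta,\mathbf x)$ over $\mathbb Q$ with the following properties on $\{1\le|\zeta|\le2\}\times\Omega$, where angles are read modulo $2\pi$:

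* $0\le p_{\sigma b}\le3$;
* $p_{\sigma b}\ge2$ if $\mathbf x\in U_b$ and $\arg\zeta-\sigma\pi\in[\frac{2\pi}5,\frac{3\pi}5]$;
* $p_{\sigma b}\le\frac12$ if $\mathbf x\in U_{b'}$ for some $b'\ne b$, or if $\arg\zeta-\sigma\pi\notin(\frac\pi5,\frac{4\pi}5)$.

The last two conditions concern disjoint compact sets, so these polynomials exist by the Weierstrass theorem.

The variables of $g$ are a speed $\epsilon$, a clock $\zeta$, two memories $\mathbf x^0,\mathbf x^1\in\mathbb R^{r+1}$, and real *gates* $\lambda_{\sigma b}$. They are updated simultaneously by
$$\epsilon'=\epsilon(1-\epsilon),\qquad\zeta'=(1+\mathrm i\epsilon)\zeta,\qquad\lambda_{\sigma b}'=p_{\sigma b}(\zeta,\mathbf x^\sigma)\,\lambda_{\sigma b}(1-\lambda_{\sigma b})+\epsilon^3,$$
$$(\mathbf x^{1-\sigma})'=\mathbf x^{1-\sigma}+\frac1N\sum_b\lambda_{\sigma b}\big(\phi_b(\mathbf x^\sigma)-\mathbf x^{1-\sigma}\big)\qquad(\sigma=0,1).$$
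Start with $\epsilon_0=\alpha2^{-\nu}$, $\zeta_0=1$, all gates zero, and both memories equal to $\mathbf c_0$. This point is affine in $2^{-\nu}$. The rational number $\alpha>0$ will be small in terms of the machine. All constants in $O(\cdot)$ depend only on the machine. A subscript $m$ denotes the value after $m$ iterations of $g$.

*The clock.* Since $\epsilon_m-\epsilon_{m+1}=\epsilon_m^2$, we have $\sum\epsilon_m^2\le\epsilon_0$. Hence $\epsilon_m\to0$ and $1\le|\zeta_m|\le2$. The argument of $\zeta_m$ is $\theta_m=\sum_{j<m}\arctan\epsilon_j$. For small $\epsilon>0$ we have $0\le-\log(1-\epsilon)-\arctan\epsilon\le\epsilon^2$. Summing gives
$$\tfrac12\epsilon_0e^{-\theta_m}\le\epsilon_m\le\epsilon_0e^{-\theta_m}.$$
In particular, $\theta_m\to\infty$.

Let *round* $t$ consist of the times $m$ with $t\pi\le\theta_m<(t+1)\pi$, and let $m_t$ be its first time. Put $\delta_t=\epsilon_0e^{-t\pi}$. In round $t$ we have $\delta_t/50\le\epsilon_m\le\delta_t$. So the round has $O(1/\delta_t)$ steps, and each fifth of its range of angles contains at least $1/(2\delta_t)$ steps.

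All coordinates of $\mathbf c_t$ and $\mathbf c_{t+1}$ are at least $2^{-\nu-t-1}$. Also $2^{\nu+t}\delta_t\le\alpha2^{-t}$, since $e^\pi>4$. For small $\alpha$ this gives:

$(*)$ If a point is within distance $\eta$ of $\mathbf c_t$ or $\mathbf c_{t+1}$, then changing its coordinates by $O(\delta_t)$ increases that distance by at most $2^{-t-1}\eta$.

*The induction.* We claim that at time $m_t$, with $\sigma=t\bmod2$,
$$\mathbf x^0,\mathbf x^1\in\Omega,\qquad\text{all gates lie in }[0,\delta_t^2],\qquad\operatorname{dist}(\mathbf x^\sigma,\mathbf c_t)\le(1-2^{-t})\eta.\tag{8}$$
This holds for $t=0$. Assume it for $t$. Write $\delta=\delta_t$, let $b$ be the branch of $\mathbf c_t$, and call $\lambda=\lambda_{\sigma b}$ the *active* gate. We show by induction on $m$, for $m_t\le m\le m_{t+1}$, that:

(a) the active gate lies in $[0,\frac45]$, and the other gates lie in $[0,\delta^2]$;

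(b) $\mathbf x^{1-\sigma}_m\in\Omega$;

(c) $\|\mathbf x^\sigma_m-\mathbf x^\sigma_{m_t}\|_\infty\le2(Q+1)(m-m_t)\delta^2$.

The bound in (c) is $O(\delta)$, so (c) and $(*)$ imply $\mathbf x^\sigma_m\in U_b$. For $m<m_{t+1}$, the polynomial of every inactive gate is therefore at most $\frac12$. The next value of such a gate lies in $[0,\delta^2/2+\delta^3]$, and that of the active gate lies in $[0,\frac34+\delta^3]$. This proves (a). The next value of $\mathbf x^{1-\sigma}$ is a convex combination of points of $\Omega$, which proves (b). Only inactive gates move $\mathbf x^\sigma$, which proves (c).

In the middle fifth of the round,
$$\lambda'\ge2\lambda(1-\lambda)+\epsilon^3\ge\min\{\tfrac32\lambda,\tfrac14\}+(\delta/50)^3.$$
So the active gate reaches $\frac14$ within $O(\log(1/\delta))$ steps, and it is at least $\frac14$ during at least $1/(4\delta)$ steps. In the last fifth, all the polynomials are at most $\frac12$. At time $m_{t+1}$, every gate is therefore at most $2^{-1/(2\delta)}+2\delta^3\le\delta_{t+1}^2$.

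Put $\mathbf y=\phi_b(\mathbf x^\sigma_{m_t})$, $\mu_m=\lambda_m/N$ and $R_m=\|\mathbf x^{1-\sigma}_m-\mathbf y\|_\infty$. By (a)–(c),
$$R_{m+1}\le(1-\mu_m)R_m+\mu_mO(\delta)+O(\delta^2).$$
Over the round, $\prod_m(1-\mu_m)\le e^{-1/(16N\delta)}$ and $\sum_m\mu_m\prod_{l>m}(1-\mu_l)\le1$. Hence $R_{m_{t+1}}=O(\delta)$. Since $\operatorname{dist}(\mathbf y,\mathbf c_{t+1})\le(1-2^{-t})\eta$, statement $(*)$ gives (8) for $t+1$. This proves the claim and shows that the orbit is bounded.

*The output.* Let $\xi\geq0$ be the label coordinate of $\mathbf x^0$. If $\nu\in E$, then $\xi\ge Q-\frac14$ in all late even rounds.

Suppose that $\nu\notin E$. Then $\xi\le Q-\frac34$ in every even round and at the start of every odd round. Each step of an odd round replaces $\xi$ by a convex combination of $\xi$ and a label at most $Q-1$, up to an error $O(\delta_t^2)$. The total error in the round is $O(\delta_t)$. Thus $\xi\le Q-\frac12$ at all times. We may take $h=\big(\xi/(Q-\frac13)\big)^l$ for a large integer $l$. $\Box$

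**Theorem 6.2.** *Let $k\ge3$, and let $E\subset\mathbb N$ be recursively enumerable. There are $d$ and rational tensors $\mathcal A,\mathcal B\in\mathbb S^k_d$ such that the tensors $\mathcal A_\nu=\mathcal A+2^{-\nu}\mathcal B$ satisfy the following.*

* *If $\nu\notin E$, then $\rho(\mathcal A_\nu)=1$ and the powers of $\mathcal A_\nu$ are bounded.*
* *If $\nu\in E$, then $\rho(\mathcal A_\nu)>1$.*

*Consequently, for each sufficiently large fixed $d$, each of the properties "$\rho\le1$", "$\rho=1$" and "the powers are bounded" is undecidable for rational tensors in $\mathbb S^k_d$.*

**Proof.** Take $g,h,\mathbf a,\mathbf b$ from Lemma 6.1. Choose $D=k^s\ge\max\{\deg g,\deg h\}$ with $s\ge2$, and put
$$\tilde g(\mathbf x,z)=\big(g(\mathbf x),\ z^D+h(\mathbf x)\big).$$
Homogenize $\tilde g$ as in (7), and apply Theorem 5.1. Put $\mathcal A=L(1,\mathbf a,0)$ and $\mathcal B=L(0,\mathbf b,0)$. Then
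$$F^{sm}(\mathcal A_\nu)=L(1,\mathbf x_m,z_m),$$
where $(\mathbf x_m,z_m)$ is the orbit of $(\mathbf a+2^{-\nu}\mathbf b,0)$ under $\tilde g$.

If $\nu\notin E$, then $0\le z_m\le\frac12$ for all $m$, since $2^{-D}+\frac14\le\frac12$. The tensors $F^{sm}(\mathcal A_\nu)$ are then bounded and bounded away from zero. Hence $\rho(\mathcal A_\nu)=1$. The intermediate powers are bounded by the continuity of $F$.

If $\nu\in E$, then $z_{m'}\ge2$ for some $m'$. Since $h\ge0$ on the orbit, $z_m\ge2^{D^{m-m'}}$ for $m\ge m'$. Hence $\rho(\mathcal A_\nu)\ge2^{D^{-m'}}>1$.

For the last assertion, take an undecidable $E$ and pad the tensors with zeros. $\Box$

Call a family of sets $\Sigma(\mathcal A)\subset\mathbb C$ a *semialgebraic spectrum* if $\{(\mathcal A,\lambda):\lambda\in\Sigma(\mathcal A)\}$ is semialgebraic. This covers every eigenvalue problem given by finitely many polynomial equations and inequalities in the entries, the eigenvalue and auxiliary vectors. Examples are H-eigenvalues, Z-eigenvalues and singular values.

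**Corollary 6.3.** *For $k\ge3$ and all large $d$, the set $\{\mathcal A\in\mathbb S^k_d:\rho(\mathcal A)\le1\}$ is not semialgebraic. In particular, no semialgebraic spectrum satisfies $\rho(\mathcal A)=\sup\{|\lambda|:\lambda\in\Sigma(\mathcal A)\}$ on $\mathbb S^k_d$.*

**Proof.** A semialgebraic set meets a line in finitely many points and intervals. It therefore contains either finitely many of the tensors $\mathcal A_\nu$, or all but finitely many. Taking $E$ to be the set of even numbers in Theorem 6.2 proves the first assertion. The second follows from the Tarski–Seidenberg theorem. $\Box$

## 7 Final Remarks

The operation (2) changes character between orders two and three. For $k=2$ it is described completely by eigenvalues. For every $k\ge3$ it contains all homogeneous gradient maps of degree $k$ with real algebraic coefficients, and its iterates contain all real polynomial maps. Several questions remain.

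We have not shown that $\rho(\mathcal A)<1$ is undecidable, or that $\rho$ cannot be approximated on rational tensors. An integer tensor has $\rho=0$ or $\rho\ge1$. So, by Proposition 5.3, an algorithm for either task in all dimensions would decide the polynomial Skolem problem.

Our construction does not cover nonnegative tensors. For them, each entry of $F(\mathcal A)$ is at least the $k$th power of the corresponding entry of $\mathcal A$, so the cancellation in Proposition 3.1 is unavailable. Is $\rho\le1$ decidable in that case? What is the least dimension in which it is undecidable for tensors with arbitrary signs?

The two fifth order powers displayed in [15] differ from (2). On the formats $d\times d\times d\times1\times1$ and $1\times1\times d\times d\times d$, respectively, they reduce to $\mathcal A\mapsto\|\mathcal A\|^2\mathcal A^3$. They therefore contain every orbit of the cubic power, up to positive scalar factors. Which other contraction patterns are universal in the exact sense of Theorem 4.1?
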